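# Finch: The First-Order Cost of Best-Expert Identification with Side Information and Many Experts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Darwin (SIGCOMM 2023) selects the best of $K$ caching experts with failure probability $\delta$. In its model, each deployment returns independent Gaussian observations of all experts, with known finite variances. Its stopping-time theorem, like later results with the optimal constant, holds $K$ fixed as $\delta\to0$. We give an allocation program whose value $T^\circ$ equals the least expected stopping time of any $\delta$-sound algorithm on a given instance, up to an explicit relative error. For variances in a fixed range, this error vanishes as $\delta\to0$ in two regimes. The first has fixed gaps and $\log K=o(\log(1/\delta))$. The second has vanishing gaps and $\log(1/\Delta_{\min})+\log\log K=o(\log(1/\delta))$, and there $T^\circ$ can exceed the classical lower bound by an unbounded factor. Our lower bound covers all adaptive algorithms. The matching algorithm, Finch, is always sound, but needs a sampling distribution suited to the instance to attain $T^\circ$. Without that input, it is first-order optimal on every instance in the first regime, and first-order minimax optimal in the second when $\log K\gg\log(1/\delta)$. We also show that, in general, no single algorithm attains $T^\circ$ on all instances.

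## CCS CONCEPTS

• **Theory of computation** → **Online learning theory**

## KEYWORDS

Best-Arm Identification, Side Information, Sample Complexity

## 1 INTRODUCTION

A server that tunes its cache online has many candidate policies, or *experts*, and can run only one at a time. Darwin, by Chen et al. [4], speeds up the choice with predictors that turn a measurement of the running expert into noisy estimates of all the others. Its main theoretical claim is that the time needed to find the best expert then does not scale with their number $K$.

That claim rests on a limit in which the failure probability $\delta$ tends to zero while $K$ stays fixed. The optimal cost in this limit is $T^*\log(1/\delta)$, where $T^*$ is the characteristic time [6, 14]. Such a limit cannot show what a large expert set costs. Results that do track $K$ lose constant or logarithmic factors, and their lower bounds concern special feedback structures or non-adaptive sampling (Section 3).

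We determine the leading term when $K$ and $1/\delta$ grow together. The answer is the value $T^\circ$ of an allocation program that pays for the margin needed by the final test and for the luck of the luckiest competitor. Write $L=\log(1/\delta)$. The results below are for Darwin's Gaussian model, and the limits keep the variances in a fixed range.

1. **The optimal stopping time (Theorem 2).** On each instance, the optimal expected stopping time lies between $(1-51\varepsilon)T^\circ$ and $(1+10\varepsilon)T^\circ$ whenever an explicit parameter $\varepsilon$ is at most $1/100$. For example, $\varepsilon\to0$ when the gaps are of order $1/L$ and $K\le\exp(L^c)$ for a fixed $c$. The upper bound uses a sampling distribution chosen for the instance.
2. **The cost of many experts (Section 5.1).** With common variance $\sigma^2$ and common gap $\Delta$,
$$T^\circ=(\sigma/\Delta)^2\big(2\sqrt L+\sqrt{2\log(K-1)}\big)^2.$$
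At $K=1/\delta$ this is about $2.91\,T^*L$.
3. **Algorithms that know nothing about the instance (Theorems 3–5).** We attain $T^\circ$ when the gaps are fixed and $\log K=o(L)$. For a vanishing gap $\Delta$ with $\log(1/\Delta)+\log\log K=o(L)$, we find the exact minimax constant for every variance matrix when $L=o(\log K)$. Under the same condition we find it for two-valued matrices when $\log K$ is proportional to $L$.

The main new ingredient is the lower bound.

## 2 BACKGROUND

### 2.1 Expert Identification with Side Information

There are $K\ge2$ experts with unknown means $\mu\in\mathbb R^K$. The matrix $\Sigma=(\sigma_{ij}^2)$ is known, with $0<\sigma_{\min}\le\sigma_{ij}\le\sigma_{\max}<\infty$. Put $\kappa=\sigma_{\min}^2/\sigma_{\max}^2$.

In round $t$ the learner deploys an expert $E_t$. It observes independent rewards $Y_j(t)\sim\mathcal N(\mu_j,\sigma^2_{E_tj})$ for all $j$. It stops after $\tau\ge1$ rounds and names an expert. It may randomize.

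The best expert $\star$ is assumed unique. The gaps $\Delta_j=\mu_\star-\mu_j$, $j\ne\star$, range from $\Delta_{\min}$ to $\Delta_{\max}$. An algorithm is *$\delta$-sound* if, for every such $\mu$, it names a wrong expert with probability at most $\delta$. We assume $L\ge1$.

### 2.2 Allocations and the Characteristic Time

An *allocation* is a nonzero vector $n\in[0,\infty)^K$, and its cost is $|n|=\sum_in_i$. A *design* is an allocation of cost one. Define
$$p_j(n)=\sum_i\frac{n_i}{\sigma_{ij}^2},\qquad q_j(n)=\frac1{p_\star(n)}+\frac1{p_j(n)}.$$
Let $N(t)$ be the vector of deployment counts after $t$ rounds. As in [2, 4], we estimate the means by
$$\hat\mu_j(t)=\frac1{p_j(N(t))}\sum_{s\le t}\frac{Y_j(s)}{\sigma^2_{E_sj}}.\tag{1}$$
The characteristic time is
$$T^*=\min\{|n|:\Delta_j^2\ge2q_j(n)\text{ for all }j\ne\star\}.$$
In the notation of [4], it equals $1/\Phi(\mu,\alpha^*)$.

## 3 MOTIVATION

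### 3.1 Drawbacks of the Existing Guarantee

Theorem 2 of [4] states that
$$\frac{\mathbb E[\tau]}{L}\to\Big(\frac{M}{\sigma_{\min}^2}\cdot\frac K{2\kappa/T^*-K}\Big)^2,$$
where $M$ bounds the rewards with high probability. Darwin's stopping threshold exceeds $Kt/(2\kappa)$, so the last step of that proof needs $2\kappa/T^*>K$. Since $T^*\ge4\sigma_{\min}^2/\Delta_{\min}^2$, this forces $K<\Delta_{\min}^2/(2\sigma_{\max}^2)$. Darwin also starts by deploying every expert, so its stopping time is at least $K$.

### 3.2 Requirements, and Issues with Prior Results

A full account of the cost should *(R1) have the optimal leading constant*, *(R2) allow $K$ to grow*, and *(R3) be matched by a lower bound for adaptive algorithms*. Table 1 compares the closest results.

| Result | Year | Feedback | R1 | R2 | R3 |
|---|---|---|---|---|---|
| Theorem 2 (small $\varepsilon$, tuned design) | 2027 | any finite $\Sigma$ | ✓ | ✓ | ✓ |
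| Gap entropy [1, 17] | 2026 | bandit | ✗ | ✓ | ✓ |
| TaS-FG [14] | 2025 | graphs | ✓ | ✗ | ✓ |
| Chen, He and Zhang [3] | 2023 | disjoint cliques | ✗ | ✓ | ✓ |
| Darwin [4] | 2023 | any finite $\Sigma$ | ✗ | ✗ | ✗ |
| Peace [10] | 2020 | linear | ✗ | ✓ | ✗ |

**Table 1: Guarantees for fixed-confidence identification.**

## 4 FINCH DESIGN

Finch first fixes a design. It then samples from that design until a test succeeds.

### 4.1 Offline Choice of a Design

Call an allocation $n$ *sufficient* if there are numbers $\ell_j\ge0$ with $\sum_{j\ne\star}e^{-\ell_j}\le1$ and
$$\Delta_j\ \ge\ \sqrt{2Lq_j(n)}+\sqrt{2\ell_j/p_j(n)}\qquad\text{for all }j\ne\star.\tag{2}$$
The first term is the margin required by the test. The second allows for noise that raises the estimate of expert $j$. Define
$$T(\alpha)=\min\{t:t\alpha\text{ is sufficient}\},\qquad T^\circ=\min_{\text{designs }\alpha}T(\alpha).$$
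Dropping the second term of (2) gives a lower bound on $T^\circ$, and taking $\ell_j=\log K$ gives an upper bound:
$$T^*L\le T^\circ\le T^*\big(\sqrt L+\sqrt{\log K}\big)^2.\tag{3}$$
Every design satisfies $T(\alpha)\le T^\circ/\kappa$, because $|n|/\sigma_{\max}^2\le p_j(n)\le|n|/\sigma_{\min}^2$.

The design may come from historical traces or from a pilot run (Section 5.2). A poor design costs time but does not affect soundness.

### 4.2 Online Expert Identification

**Algorithm 1: Finch.** The inputs are $\Sigma$, $\delta$ and a design $\alpha$. For $t=1,2,\dots$:

1. Draw $E_t\sim\alpha$ independently of the past, deploy it, and update (1).
2. Let $k$ maximize $\hat\mu_k(t)$. With $p_j=p_j(N(t))$, compute
$$Z_t=\min_{j\ne k}\frac{(\hat\mu_k(t)-\hat\mu_j(t))^2}{2(1/p_k+1/p_j)}.$$
3. If $Z_t>\beta_t:=\log(t(t+1)/\delta)$, return $k$.

The statistic $Z_t$ is Darwin's. The threshold comes from fixed-sample rank verification [7, 15], combined with a union bound over time.

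**Theoretical Results.** Soundness follows directly from that earlier work, and we claim no novelty for it.

**Theorem 1.** *For every design, Algorithm 1 is $\delta$-sound and stops almost surely.*

To state the main result, put $\gamma=\Delta_{\max}^2/\sigma_{\min}^2$ and
$$b(T)=\log\big(2L(1+\gamma)(1+T)\log(K+1)\big),\qquad\varepsilon_0(T)=\sqrt{b(T)/L},$$
$$\varepsilon(T)=\max\Big\{\varepsilon_0(T),\ \sqrt{\gamma\min\{1,(b(T)+\log K)/L\}}\Big\}.$$
The second entry of the maximum pays for turning a design into whole deployments.

**Theorem 2.** *Let $\mu$ have a unique best expert.*

*(a) For every design $\alpha$ with $\varepsilon=\varepsilon(T(\alpha))\le1/100$, Algorithm 1 satisfies*
$$\mathbb E_\mu[\tau]\le(1+10\varepsilon)T(\alpha).$$
*This remains true if $T(\alpha)$ and $\varepsilon$ are computed from positive lower bounds on the gaps.*

*(b) If $\varepsilon_0=\varepsilon_0(T^\circ)\le1/100$, every $\delta$-sound algorithm satisfies*
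$$\mathbb P_\mu\big(\tau<(1-50\varepsilon_0)T^\circ\big)\le3/L\qquad\text{and}\qquad\mathbb E_\mu[\tau]\ge(1-51\varepsilon_0)T^\circ.$$

*Consequently, if $\varepsilon=\varepsilon(T^\circ)\le1/100$, then*
$$(1-51\varepsilon)T^\circ\ \le\inf_{\delta\text{-sound algorithms}}\mathbb E_\mu[\tau]\ \le\ (1+10\varepsilon)T^\circ.$$

All limits below take $\delta\to0$ with $\sigma_{\min}$ and $\sigma_{\max}$ fixed, while $K$, $\Sigma$ and $\mu$ may vary. We use two regimes.

- **(A)** The gaps stay in a fixed compact subset of $(0,\infty)$, and $\log K=o(L)$.
- **(B)** $\Delta_{\max}\to0$, and $\log(1/\Delta_{\min})+\log\log(K+1)=o(L)$.

Since $T(\alpha)=O((L+\log K)/\Delta_{\min}^2)$, we have $\varepsilon\to0$ in both. So in both regimes, a suitable fixed design matches every adaptive algorithm to first order.

The difficulty in (b) is that an adaptive learner can concentrate on whichever competitors have been lucky. We use a fixed-point argument to choose weights on the competitors before sampling starts. Under these weights, every allocation noticeably cheaper than $T^\circ$ leaves a definite share of competitors under-observed. We then show that the weighted likelihood ratio is too large to permit stopping, simultaneously for all such allocations. All proofs are in Appendix A.

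*Remark:* Theorem 2 identifies the leading term. Its constants are not optimized, and its hypotheses fail at conventional values such as $\delta=0.05$. We make no claim about the running time needed to minimize $T(\alpha)$.

## 5 EVALUATION

Our evaluation is analytical and addresses three questions:

(i) How much does a large expert set cost? (Section 5.1)

(ii) When can the design be chosen without knowing the instance? (Section 5.2)

(iii) Can one algorithm attain $T^\circ$ everywhere? (Section 5.3)

### 5.1 Scaling with the Number of Experts

If one row of $\Sigma$ is entrywise smallest, always deploying that expert minimizes $T(\alpha)$ for every $\mu$. A single version of Finch is then first-order optimal on all instances in both regimes.

In particular, let $\sigma_{ij}=\sigma$ and $\mu=\Delta e_1$, where $e_k$ is the $k$-th unit vector. Some $\ell_j$ in (2) is at least $\log(K-1)$, and all of them can equal this value. Hence
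$$T^\circ=\frac{\sigma^2}{\Delta^2}\Big(2\sqrt L+\sqrt{2\log(K-1)}\Big)^2,\qquad T^*L=\frac{4\sigma^2L}{\Delta^2}.$$
In regime (B), the optimal stopping time therefore exceeds $T^*L$ by the factor $(1+o(1))\big(1+\sqrt{\log K/(2L)}\big)^2$. On these instances it is independent of $K$ to first order exactly when $\log K=o(L)$.

### 5.2 Designs That Need No Prior Knowledge

**A pilot run.** Fix $\eta\in(0,1/10]$ and put
$$r_t=\sigma_{\max}\sqrt{\frac2t\log\frac{2Kt(t+1)}{\eta\kappa}}.$$
Deploy expert 1 until the two largest estimates differ by at least $2(1+1/\eta)r_t$. Compute an optimal design for the estimated means. Then run Algorithm 1 with this design on fresh data.

**Theorem 3.** *This algorithm is $\delta$-sound. Let $H=1+\sigma_{\max}^2/(\eta\Delta_{\min})^2$. If $\varepsilon=\varepsilon(T^\circ/\kappa)\le1/100$, then for a universal constant $C$,*
$$\mathbb E_\mu[\tau]\le(1+10\varepsilon)(1+6\eta)T^\circ+CH\log\frac{KH}{\eta\kappa}.$$
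*With $\eta=\min\{1/10,(\log(KL)/L)^{1/3}\}$, it satisfies $\mathbb E_\mu[\tau]=(1+o(1))T^*L$ throughout regime (A).*

For fixed $K$, this replaces the limit in [4, Theorem 2] by the optimal value $T^*$, with no condition linking $K$ to the gaps.

**A minimax design.** Let $R(\Sigma,\Delta,\delta)$ be the infimum, over $\delta$-sound algorithms, of $\sup\{\mathbb E_\mu[\tau]:\Delta_{\min}(\mu)\ge\Delta\}$. For $R$, regime (B) is read with $\Delta_{\min}=\Delta_{\max}=\Delta$. Define
$$S(\Sigma)=\max_w\frac{\sum_jw_j\log(1/w_j)}{\max_i\sum_jw_j/\sigma_{ij}^2},$$
where $w$ ranges over probability vectors on the experts.

**Theorem 4.** *In regime (B), with $S=S(\Sigma)$,*
$$(1-o(1))\frac{2S}{\Delta^2}\ \le\ R\ \le\ (1+o(1))\frac{\big(\sqrt{2S}+2\sigma_{\max}\sqrt L\big)^2}{\Delta^2}.$$
*Algorithm 1 meets the upper bound with a design that depends only on $\Sigma$. If also $L=o(\log K)$, then $R=(1+o(1))\,2S/\Delta^2$.*

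### 5.3 The Price of Not Knowing the Instance

Suppose that an expert's own reward is more precise than a prediction. A tuned design can deploy the best expert from the first round. An untuned algorithm must find that expert first. We compute the resulting loss.

**Theorem 5.** *Fix $\sigma>0$, $d>1$ and $\rho>0$. Let $\sigma_{ii}^2=\sigma^2/d$, and let $\sigma_{ij}^2=\sigma^2$ for $i\ne j$. In regime (B) with $\log K/L\to\rho$,*
$$R=(1+o(1))\,x^\dagger\,\frac{2\sigma^2L}{\Delta^2},$$
*where $x^\dagger>\rho$ is the unique solution of*
$$F(x):=\sqrt{\frac\rho x}+\sqrt{\frac1x+\frac1{dx-(d-1)\rho}}=1.$$
*Every instance with gaps at least $\Delta$ has $T^\circ\le(1+o(1))\,x^\circ\cdot2\sigma^2L/\Delta^2$, where*
$$x^\circ=\big(\sqrt\rho+\sqrt{1+1/d}\big)^2<x^\dagger.$$

So the dependence of the design on the instance in Theorem 2 cannot be removed in general.

## 6 RELATED WORK

**Side Information.** The Gaussian model is due to Wu et al. [16] and was studied further in [2], in both cases for regret. Russo et al. [14] attain the characteristic time on feedback graphs with $K$ fixed. Chen, He and Zhang [3] find the PAC complexity for disjoint cliques up to constants. Their lower bound, like ours, compares one instance with a mixture of alternatives.

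**Finite-Confidence Bounds.** Non-asymptotic analyses of tracking algorithms [5, 13] have remainders polynomial in $K$. The standard stopping threshold contains $\log(K-1)$ [11]. For ordinary Gaussian bandits, the gap-entropy theorems [1, 17] give the instance-wise complexity up to constants.

The closest analogue of (2) is the Gaussian-width design of Katz-Samuels et al. [10], which also separates a confidence term from a term for the largest noise. The general width lower bounds in [10, 12] hold up to constants and for non-adaptive sampling. Theorem 2(b) is sharp and covers adaptive sampling, in the side-information model and under its condition on $\varepsilon_0$.

**Borrowed Techniques.** Lemma 6 is a version of rank verification, due to Gutmann and Maymin [7] for equal variances and to Sood [15] for general covariances. Truncating a mixture likelihood ratio is standard in sparse signal detection [8]. Exploring first and verifying afterwards follows Karnin [9].

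## 7 CONCLUSION

In regimes (A) and (B), the program (2) gives the leading term of the optimal stopping time for every side-information matrix. It agrees with the characteristic time when $\log K=o(L)$, and it measures the further cost of larger expert sets. Sharp constants at fixed $\delta$ remain open. So does the minimax constant for a general matrix when $\log K$ is proportional to $L$.

## A APPENDIX

We use the following Chernoff bound. If $X$ is a sum of independent variables in $[0,a]$ and $\theta\in(0,1)$, then
$$\mathbb P\big(X\le(1-\theta)\mathbb EX\big)\le\exp\big(-\theta^2\mathbb EX/(2a)\big).\tag{4}$$
Note that $e^b\ge2L(1+T)$. In particular, $\varepsilon_0\le1/100$ implies $1\le b\le L$ and $\varepsilon_0\ge e^{-b}$.

### A.1 Proofs of Theorems in Section 4.2

#### A.1.1 Proof of Theorem 1

**Lemma 6.** *Let $X_j\sim\mathcal N(\mu_j,1/p_j)$ be independent. For $k\ne\star$ and $\beta>0$,*
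$$\mathbb P\Big(X_k-X_j>\sqrt{2\beta(1/p_k+1/p_j)}\ \ \forall j\ne k\Big)\le e^{-\beta}\,\mathbb P(X_k>X_j\ \ \forall j\ne k).$$

*Proof:* Write $X_k-X_j=\mu_k-\mu_j+\langle g_j,z\rangle$, where $z$ is a standard Gaussian vector and $\|g_j\|^2=1/p_k+1/p_j$. Put $s=\sqrt{2\beta}$ and $g=g_\star/\|g_\star\|$.

Let $z$ lie in the event on the left. By Cauchy–Schwarz, $z-sg$ lies in the event on the right. Since $\mu_k<\mu_\star$, we also have $\langle g,z\rangle>s$. The Gaussian density $\varphi$ therefore satisfies
$$\varphi(z)=\varphi(z-sg)\,e^{-s\langle g,z\rangle+s^2/2}\le e^{-\beta}\varphi(z-sg).$$
Integrating over the event on the left proves the lemma. ∎

*Proof of Theorem 1:* Condition on the sequence $(E_t)$. At each $t$ the estimates (1) satisfy the hypothesis of Lemma 6. The events on its right side are disjoint for different $k$. So a wrong expert passes the test at time $t$ with probability at most $e^{-\beta_t}$, and $\sum_te^{-\beta_t}=\delta$.

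The estimates have variance at most $\sigma_{\max}^2/t$, so they converge almost surely by Borel–Cantelli. Hence $Z_t$ grows linearly and eventually exceeds $\beta_t$. ∎

#### A.1.2 Proof of Theorem 2(a)

Write $T=T(\alpha)$, $b=b(T)$, $p_j=p_j(T\alpha)$ and $q_j=q_j(T\alpha)$. Take $\ell_j$ as in (2) and set $\ell_\star=0$. Fix an integer $t=cT$ with $c\ge1+9\varepsilon$. Let $p_j'$ and $q_j'$ be the values of $p_j(\cdot)$ and $q_j(\cdot)$ at $N(t)$.

*Precisions.* The variable $p_j'$ is a sum of independent terms in $[0,\sigma_{\min}^{-2}]$ and has mean $cp_j$. By (2), $p_j\ge2(L+\ell_j)/\Delta_{\max}^2$ for every $j$, including $\star$. So (4) gives
$$\mathbb P\big(\exists j:p_j'<(1-\varepsilon)cp_j\big)\le\sum_je^{-c\varepsilon^2(L+\ell_j)/\gamma}\le2e^{-cb}.$$
For the last step there are two cases. If $\varepsilon^2\ge\gamma$, the sum is at most $2e^{-cL}$. Otherwise $\varepsilon^2L\ge\gamma(b+\log K)$, and the sum is at most $e^{-cb}$.

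*Noise.* Given the deployments, Gaussian tail bounds show that with probability at least $1-2e^{-cb}$,
$$\hat\mu_\star\ge\mu_\star-\sqrt{2cb/p_\star'},\qquad\hat\mu_j\le\mu_j+\sqrt{2(\ell_j+cb)/p_j'}\quad(j\ne\star).$$

*Stopping.* On both good events, $p_j'\ge p_j$ and $q_j\ge(1-\varepsilon)cq_j'$. Hence (2) gives, for every $j\ne\star$,
$$\hat\mu_\star-\hat\mu_j\ge\sqrt{2Lq_j}-2\sqrt{cbq_j'}\ge\sqrt{2q_j'}\Big(\sqrt{(1-\varepsilon)cL}-\sqrt{2cb}\Big).$$
Also $\beta_t\le L+2\log(c(T+1))\le L+2cb$, so $\sqrt{\beta_t}\le\sqrt L+\sqrt{2cb}$. Since $b\le\varepsilon^2L$ and $\varepsilon\le1/100$,
$$\sqrt{(1-\varepsilon)cL}-2\sqrt{2cb}>(1-4\varepsilon)\sqrt{cL}\ge\sqrt L.$$
Thus $Z_t>\beta_t$. We conclude that $\mathbb P(\tau>t)\le4e^{-bt/T}$.

Summing over $t$ yields
$$\mathbb E\tau\le(1+9\varepsilon)T+1+4e^{-b}(1+T)\le(1+9\varepsilon)T+2.$$
Finally, (2) implies $T\ge4L/\gamma$, while $\varepsilon^2\ge\gamma/L$. So $\varepsilon T\ge4$, which absorbs the additive 2. The argument used only the inequalities $\mu_\star-\mu_j\ge\Delta_j$, so it also applies to lower bounds on the gaps. ∎

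#### A.1.3 Weights for the Lower Bound

For $\ell\ge0$ define
$$G_j(n;\ell)=\Delta_j^2\Big(\sqrt{2Lq_j(n)}+\sqrt{2\ell/p_j(n)}\Big)^{-2}.$$
This function decreases in $\ell$. It is increasing and homogeneous of degree one in $n$. It is also concave in $n$. Indeed, $p_j$ and $1/q_j$ are concave, and $G_j$ is a constant times their weighted power mean of order $-1/2$, which is concave and nondecreasing.

**Lemma 7.** *Let $\mathcal C$ be a nonempty compact convex set of allocations, none of which is sufficient. There is a positive probability vector $(w_j)_{j\ne\star}$ such that*
$$\sum_{j\ne\star}w_j\,G_j\big(n;\log(1/w_j)\big)\le1\qquad\text{for all }n\in\mathcal C.$$

*Proof:* For $n\in\mathcal C$ put
$$h_j(n)=\frac{p_j(n)}2\Big(\Delta_j-\sqrt{2Lq_j(n)}\Big)_+^2,\qquad D(n)=\sum_{j\ne\star}e^{-h_j(n)}.$$
Then $G_j(n;h_j(n))\le1$. If $D(n)<1$, every $h_j(n)$ is positive and (2) holds with $\ell_j=h_j(n)$. This is excluded, so $D(n)\ge1$.

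Let $w_j(n)=e^{-h_j(n)}/D(n)$. Then $\log(1/w_j(n))\ge h_j(n)$. So the function
$$f(n,n')=\sum_{j\ne\star}w_j(n)\,G_j\big(n';\log(1/w_j(n))\big)$$
satisfies $f(n,n)\le1$. It is jointly continuous and concave in $n'$. The map $n\mapsto\arg\max_{n'\in\mathcal C}f(n,n')$ therefore has a closed graph and nonempty convex values.

By Kakutani's theorem this map has a fixed point $\bar n$. Then $f(\bar n,n')\le f(\bar n,\bar n)\le1$ for all $n'\in\mathcal C$. Take $w=w(\bar n)$. ∎

#### A.1.4 Proof of Theorem 2(b)

**Lemma 8.** *Let $\mathcal C$ be as in Lemma 7, with $|n|\le T$ on $\mathcal C$ and $\varepsilon_0=\varepsilon_0(T)\le1/100$. Let $\mathcal I$ be the set of integer allocations that are coordinatewise at most $(1-50\varepsilon_0)n$ for some $n\in\mathcal C$. Every $\delta$-sound algorithm satisfies*
$$\mathbb P_\mu\big(\tau<\infty,\ N(\tau)\in\mathcal I\big)\le3/L.$$

*Proof:* In this proof write $\varepsilon=\varepsilon_0$ and $b=b(T)=\varepsilon^2L$. Take $w$ from Lemma 7 and put $\ell_j=\log(1/w_j)$. Call $j$ *prominent* if $\ell_j<4b$. At most $e^{4b}$ experts are prominent.

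Draw all rewards in advance, so that $Y_{i,s,j}$ is the reward of $j$ at the $s$-th deployment of $i$. For an integer allocation $n$ put
$$\xi_j(n)=\sum_i\sum_{s\le n_i}\frac{Y_{i,s,j}-\mu_j}{\sigma_{ij}^2}.$$
For fixed $n$, these variables are independent, with laws $\mathcal N(0,p_j(n))$.

Let $\mathcal U$ be the set of integer multiples of $\sigma_{\min}/\sqrt T$ in $[0,\Delta_{\max}]$. Then
$$|\mathcal U|\le1+\sqrt{\gamma T}\le e^b,\qquad|\mathcal I|\le(K+1)^T\le\exp(e^b).$$

*Step 1: what soundness implies.* Let $A$ be the event that the algorithm stops with $N(\tau)\in\mathcal I$ and names $\star$. Take $j\ne\star$ and $u\in\mathcal U$ with $u\le\Delta_j$. Obtain $\lambda$ from $\mu$ by lowering $\mu_\star$ by $u$ and raising $\mu_j$ by $v=\Delta_j-u$.

Since $\lambda_j=\lambda_\star$, the vector $\lambda$ is a limit of vectors whose unique best expert is not $\star$. The event $A$ depends on at most $T$ rounds, so its probability is continuous in the means. Hence $\mathbb P_\lambda(A)\le\delta$.

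The likelihood ratio of $\lambda$ to $\mu$ at time $\tau$ is
$$\Lambda_{j,u}=\exp\big(-u\xi_\star-u^2p_\star/2\big)\exp\big(v\xi_j-v^2p_j/2\big),$$
with all terms evaluated at $N(\tau)$. Thus $\Lambda=\sum_jw_j\sum_u\Lambda_{j,u}$ satisfies
$$\mathbb E_\mu[\Lambda\mathbf 1_A]\le e^b\delta.\tag{5}$$

*Step 2: under-observed experts.* Fix $n\in\mathcal I$ and evaluate all terms at $n$. By Lemma 7, monotonicity and homogeneity, $\sum_jw_jG_j(n;\ell_j)\le1-50\varepsilon$. By Markov's inequality, the set
$$J(n)=\{j\ne\star:G_j(n;\ell_j)\le1-25\varepsilon\}$$
has $w$-mass at least $25\varepsilon$.

For $j\in J(n)$ let $r=(\Delta_j-\sqrt{2\ell_j/p_j})_+$. Then $r^2\le2(1-25\varepsilon)Lq_j$. Let $u_j$ be $rp_j/(p_\star+p_j)$ rounded down to $\mathcal U$, and let $v_j=\Delta_j-u_j$. Put
$$U_j=u_j\sqrt{p_\star/2},\qquad V_j=v_j\sqrt{p_j/2},\qquad W_j=\frac{rp_\star}{p_\star+p_j}\sqrt{p_j/2}.$$
Direct substitution gives
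$$U_j^2+W_j^2\le\frac{r^2}{2q_j}\le(1-25\varepsilon)L,\qquad V_j\le\sqrt{\ell_j}+W_j+1.\tag{6}$$
The last 1 covers the rounding, because $p_j\le T/\sigma_{\min}^2$. With $\bar W_j=W_j+4\sqrt b$, we obtain
$$U_j^2+\bar W_j^2\le(1-25\varepsilon+8\varepsilon+16\varepsilon^2)L\le(1-16\varepsilon)L.\tag{7}$$

*Step 3: the best and the prominent experts.* For fixed $j$ and $y\in\mathbb R$, the process
$$\exp\big(\varepsilon y\,\xi_j(N(t))-\varepsilon^2y^2p_j(N(t))/2\big)$$
is a nonnegative martingale with mean one. By Ville's inequality, except with probability $e^{-6b}$,
$$y\,\xi_j(N(t))\le\varepsilon y^2p_j(N(t))/2+6\varepsilon L\qquad\text{for all }t.\tag{8}$$
Apply this to $\star$ with $y=u$, and to each prominent $j$ with $y=u-\Delta_j$, for all $u\in\mathcal U$. There are at most $2e^{5b}$ such inequalities. All of them hold except with probability $2e^{-b}$.

*Step 4: the other experts.* Fix $n\in\mathcal I$ for which $J(n)$ contains no prominent expert. For $j\in J(n)$ set
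$$V_j'=\min\{V_j,\sqrt{\ell_j-3b}-1\}\ge0,\qquad v_j'=V_j'\sqrt{2/p_j},$$
$$X_j=w_j\exp\big(v_j'\xi_j-V_j'^2\big)\,\mathbf 1\big\{0\le\xi_j-v_j'p_j\le\sqrt{p_j}\big\}.$$
The $X_j$ are independent. Exponential tilting gives
$$\mathbb EX_j=w_j\,\mathbb P(0\le\mathcal N(0,1)\le1)\ge w_j/3.$$
On the event in the indicator, the exponent is at most $V_j'^2+\sqrt2V_j'\le(V_j'+1)^2\le\ell_j-3b$. So $X_j\le e^{-3b}$.

The sum of the $X_j$ has mean at least $8\varepsilon$. By (4),
$$\mathbb P\Big(\sum_{j\in J(n)}X_j<4\varepsilon\Big)\le\exp(-\varepsilon e^{3b})\le\exp(-e^{2b}).$$
Take a union bound over $\mathcal I$. Except with probability $\exp(e^b-e^{2b})\le e^{-b}$, the sum is at least $4\varepsilon\ge e^{-4b}$ for every such $n$.

To return from $v_j'$ to $v_j$, use the identity
$$v_j\xi_j-V_j^2=(v_j'\xi_j-V_j'^2)+(v_j-v_j')(\xi_j-v_j'p_j)-(V_j-V_j')^2.$$
The middle term is nonnegative whenever $X_j>0$. By (6), $0\le V_j-V_j'\le W_j+\sqrt{3b}+2\le\bar W_j$. Therefore
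$$w_j\exp(v_j\xi_j-V_j^2)\ge X_je^{-\bar W_j^2}.\tag{9}$$

*Step 5: conclusion.* Suppose that $A$ and the good events of Steps 3 and 4 occur, and let $n=N(\tau)$. For each $j\in J(n)$, (8) shows that the first factor of $\Lambda_{j,u_j}$ is at least $\exp(-(1+\varepsilon)U_j^2-6\varepsilon L)$.

If $J(n)$ contains a prominent $j$, then $w_j\ge e^{-4b}$, and $V_j\le\bar W_j$ by (6). By (8), the second factor of $\Lambda_{j,u_j}$ is at least $\exp(-(1+\varepsilon)\bar W_j^2-6\varepsilon L)$. In this case we keep only this term of $\Lambda$. Otherwise we keep the terms $(j,u_j)$ for all $j\in J(n)$, and apply (9) and Step 4.

In either case, (7) gives
$$\Lambda\ge\exp\big(-4b-12\varepsilon L-(1+\varepsilon)(1-16\varepsilon)L\big)\ge e^{-(1-2\varepsilon)L}.$$
By (5) and Markov's inequality, this happens on $A$ with probability at most $e^{b-2\varepsilon L}\le e^{-b}$. Adding the failure probabilities of Steps 3 and 4 gives $\mathbb P_\mu(A)\le4e^{-b}\le2/L$. The algorithm names an expert other than $\star$ with probability at most $\delta\le1/L$. ∎

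*Proof of Theorem 2(b):* Apply Lemma 8 with $T=T^\circ$ and $\mathcal C=\{n:|n|=T'\}$, where $0<T'<T^\circ$. It gives $\mathbb P_\mu(\tau\le(1-50\varepsilon_0)T')\le3/L$. Let $T'\uparrow T^\circ$. The bound on the mean follows because $3/L\le\varepsilon_0$. ∎

### A.2 Proofs of Theorems in Section 5

#### A.2.1 Proof of Theorem 3

Soundness follows from Theorem 1, applied conditionally on the pilot.

At time $t$ of the pilot, some estimate has error above $r_t$ with probability at most $\eta\kappa/(t(t+1))$. If none does and $r_t\le\eta\Delta_{\min}/3$, the pilot has stopped by time $t$. This inequality for $r_t$ holds for all $t\ge C'H\log(KH/(\eta\kappa))$, with $C'$ universal. Summing the tail probabilities bounds the pilot's expected length by the stated remainder.

With probability at least $1-\eta\kappa$, all errors are at most $r_t$ at all times. On this event, the pilot's final leader has a true advantage of at least $2r_t/\eta$ over every other expert. So the leader is $\star$, and each estimated gap lies in $[(1-\eta)\Delta_j,(1+\eta)\Delta_j]$.

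Multiplying an allocation by $a^2$ divides the right side of (2) by $a$. On the good event, the chosen design $\hat\alpha$ therefore satisfies
$$T(\hat\alpha)\le\Big(\frac{1+\eta}{1-\eta}\Big)^2T^\circ\le(1+5\eta)T^\circ.$$
In all cases $T(\hat\alpha)\le T^\circ/\kappa$. Hence $\mathbb E\,T(\hat\alpha)\le(1+6\eta)T^\circ$. Since $\varepsilon(\cdot)$ is nondecreasing, Theorem 2(a) gives the bound.

In regime (A), the stated $\eta$ tends to zero and the remainder is $O(\eta^{-2}\log(KL))=o(L)$. Also $T^*$ is bounded away from zero, and $T^\circ=(1+o(1))T^*L$ by (3). Theorem 2(b) supplies the matching lower bound. ∎

#### A.2.2 Proof of Theorem 4

Let $\mathrm{Ent}(w)=\sum_jw_j\log(1/w_j)$. The Gibbs formula states that $\log\sum_je^{-p_j}=\max_w[\mathrm{Ent}(w)-\sum_jw_jp_j]$. With the minimax theorem, it gives
$$\min_{|n|=t}\log\sum_je^{-p_j(n)}=\max_w\Big[\mathrm{Ent}(w)-t\max_i\sum_jw_j/\sigma_{ij}^2\Big].$$
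Hence $S=\min\{|n|:\sum_je^{-p_j(n)}\le1\}$. In particular, $S\ge\sigma_{\min}^2\log K$.

*Upper bound.* Let $S\alpha$ attain this minimum, and put $\ell_j=p_j(S\alpha)$. At $n=t\alpha$, the right side of (2) is at most $(2\sigma_{\max}\sqrt L+\sqrt{2S})/\sqrt t$, whichever expert is best. Apply Theorem 2(a) with the lower bound $\Delta$ on every gap.

*Lower bound.* Let $n$ be sufficient for $\mu=\Delta e_1$. Then $p_j(n)\Delta^2/2\ge L+\ell_j$ for all $j$, where $\ell_1=0$. So
$$\sum_je^{-p_j(n\Delta^2/2)}\le2e^{-L}\le1,$$
which implies $|n|\ge2S/\Delta^2$. Apply Theorem 2(b).

If $L=o(\log K)$, then $L=o(S)$ and the two bounds agree. ∎

#### A.2.3 Proof of Theorem 5

Put $t_0=2\sigma^2L/\Delta^2$. If $p_j=yt_0/\sigma^2$ and $p_\star=zt_0/\sigma^2$, then (2) with gap $\Delta$ reads
$$\sqrt{1/y+1/z}+\sqrt{\ell_j/(Ly)}\le1.\tag{10}$$
The allocation $xt_0e_\star$ has $y=x$ and $z=dx$. Taking $\ell_j=\log K$ gives the stated bound on $T^\circ$.

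On $[\rho,\infty)$, the function $F$ decreases strictly from a value above 1 to 0. Also $F(x^\circ)>1$. So $x^\dagger$ is well defined and exceeds $x^\circ$.

*Lower bound.* Fix $x\in(\rho,x^\dagger)$ and a small $\eta>0$. Let $\mathbb P_k$ denote the law under $\mu=\Delta e_k$, and $\mathbb P_0$ the law under $\mu=0$. Put
$$t_-=\lfloor(1-\eta)\rho t_0\rfloor,\qquad m=\lceil\eta\rho t_0/(4d)\rceil.$$
Let $A_k$ be the event that expert $k$ is deployed at least $m$ times by round $\min\{\tau,t_-\}$. Then $\sum_k\mathbb P_0(A_k)\le t_-/m\le4d/\eta$.

Stop at the earliest of $\tau$, $t_-$ and the $m$-th deployment of $k$. At this time $p_k\le(t_-+dm)/\sigma^2$, so for small $\delta$ we have $\Delta^2p_k/2\le(1-\eta/2)\log K$. Under $\mathbb P_k$, the log-likelihood ratio of $\mathbb P_k$ to $\mathbb P_0$ equals $\Delta^2p_k/2$ plus a stopped martingale. That martingale has mean zero and variance at most $2\log K$. By Chebyshev's inequality,
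$$\mathbb P_k(A_k)\le K^{1-\eta/4}\,\mathbb P_0(A_k)+\frac{32}{\eta^2\log K}.$$
Averaging over $k$ shows that some $k$ has $\mathbb P_k(A_k)=o(1)$. Fix this $k$.

If $A_k$ fails and $\tau\le xt_0$, then for small $\delta$,
$$N_k(\tau)\le m+xt_0-t_-\le(x-\rho+2\eta\rho)t_0.$$
So $N(\tau)\le n/(1+\eta)$ for some $n$ in
$$\mathcal C=\big\{n:|n|=(1+\eta)xt_0,\ \ n_k\le(1+\eta)(x-\rho+2\eta\rho)t_0\big\}.$$

We claim that no $n\in\mathcal C$ is sufficient. At least $K-1-1/\eta$ experts $j\ne k$ have $n_j\le\eta|n|$. For any admissible $(\ell_j)$, one of them has $\ell_j/L\ge\rho-o(1)$. For this expert,
$$y\le x+O(\eta),\qquad z\le dx-(d-1)\rho+O(\eta).$$
Since $F(x)>1$, inequality (10) fails once $\eta$ and then $\delta$ are small enough. This proves the claim.

Since $\varepsilon_0\to0$, Lemma 8 now gives $\mathbb P_k(\tau\le xt_0)=o(1)$, uniformly over $\delta$-sound algorithms. Hence $R\ge(1-o(1))xt_0$.

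*Upper bound.* Fix $x>x^\dagger$. Choose $\rho'\in(\rho,x)$ so close to $\rho$ that
$$\sqrt{\frac\rho x}+\sqrt{\frac1x+\frac1{dx-(d-1)\rho'}}<1.\tag{11}$$
Consider the following algorithm.

1. Deploy expert 1 for $\lceil\rho't_0\rceil$ rounds. Add independent Gaussian noise to its own rewards so that all variances equal $\sigma^2$. Let $k$ be the empirical leader.
2. Deploy $k$ until round $t=\lceil xt_0\rceil$. Form the precision-weighted estimates from all $t$ rounds, and return $k$ if it passes the test in Lemma 6 with $\beta=\log(4/\delta)$.
3. Otherwise run Algorithm 1 on fresh data, with any design and failure probability $\delta/2$.

For soundness, let $X^k$ be the vector of estimates that would result if step 2 deployed $k$ regardless of step 1. Let $X$ have independent $\mathcal N(\mu_j,\sigma^2/t)$ coordinates. The laws of $X^k$ and $X$ differ only in coordinate $k$, where $X^k$ has the smaller variance.

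For every $a$ we have $\mathbb P(X^k_k>a)\le2\,\mathbb P(X_k>a)$. For $a\ge\mu_k$ this holds because the variance is smaller. For $a<\mu_k$ the right side is at least 1. Conditioning on the other coordinates and applying Lemma 6, we find that step 2 errs with probability at most
$$\frac\delta4\sum_{k\ne\star}\mathbb P(k\text{ leads in }X^k)\le\frac\delta2\sum_k\mathbb P(k\text{ leads in }X)\le\frac\delta2.$$
So the algorithm is $\delta$-sound.

Now suppose that all gaps are at least $\Delta$. Consider the estimates after step 1 and the estimates $X^\star$, based on $s=\lceil\rho't_0\rceil$ and $s=t$ rounds respectively. In each case, with probability $1-o(1)$, every competitor's error is at most $\sigma\sqrt{2\log K/s}$ and the error of $\star$ is $o(\Delta)$.

On these events step 1 selects $\star$, because $\rho'>\rho$, and step 2 accepts it, by (11). Step 3 is thus reached with probability $o(1)$, and its expected length is $O(t_0)$ by Theorem 2(a). Hence $R\le(1+o(1))xt_0$.

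Letting $x\to x^\dagger$ in both bounds completes the proof. ∎
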